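# Cascading Corrections in Fair Multiple Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu, Zhang and Wu train $l$ causally linked classifiers so that all are fair after deployment. We ask how accurate any solution to their problem can be when each historical decision misses its fairness threshold by at most $\varepsilon$. We consider known finite Markovian models with two equally large groups and perfectly predictable labels, and randomized classifiers that see the protected attribute. A single decision can be corrected with error at most $\varepsilon/2$. With many decisions, corrections can force further corrections, even under optimal joint training.

If classifiers read the parents of their labels and exact fairness is required, the critical level of $\varepsilon$ is $(\varphi+o(1))^{-l}$, where $\varphi$ is the golden ratio. The worst-case average error vanishes below this level and is bounded away from zero above it. If classifiers read all earlier features and the thresholds are at least $\tau$, the critical level is $\exp(-(1+o(1))\sqrt{\theta l})$, where $\theta=(1-\tau)/(1+\tau)$. The error is $O(l^{-1/3})$ below this level. Above it, the error can be $\Omega(1)$ with slightly varying thresholds and $\Omega(1/\log l)$ with a common threshold. One shared lottery bit per individual reduces the error to at most $\varepsilon$ for every $l$.

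## 1 Introduction

Deploying a fair classifier changes the population that later classifiers receive. Hu et al. [1] model each deployment as a soft intervention, and minimize the total error subject to a fairness constraint on every decision. Their excess risk bound concerns the unconstrained problem and does not depend on the number of decisions. They suggest handling the constraints through penalties, and they ask whether joint training beats serial training in large systems.

We study the cost of the constraints themselves. As a motivating example, suppose a lender overturns a few decisions to remove a small disparity. The people affected now look different to an employer, whose hiring rule becomes unfair. The employer cannot tell who was affected, so its own correction mostly falls on new people. A third decision maker inherits both sets. The question is how fast this cascade grows when a planner who knows the whole model chooses all the classifiers together.

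**Related work.** For one decision, the linear trade-off between disparity and error is known [2, 3], and randomized post-processing is standard [4]. Fairness can fail under composition [5–7]. Prices of fairness have been studied in other multi-stage models [8–10]. The closest is that of Emelianov et al. [8], who bound the price of constraining every stage independently of the number of stages. There, decisions remove candidates but do not change their features.

Our instances remember whether an individual has ever left the historical path, as in the example of Ross and Bagnell [11] for the quadratic growth of imitation error. Here the constraints force new departures. Our lottery bound uses the standard device of mixing with a strictly compensating policy (see [12] for a recent use of feasibility margins), together with Kuhn's theorem [13]. Shared and private randomization in teams are compared in [14]. We know of no earlier bounds on the cascade studied here.

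**Contributions.** We bound the worst-case optimum of the problem of [1], with exact losses and exact constraints, in the setting of Section 2.

- With parent inputs, the cascade is exponential for every threshold $\tau<1$. At $\tau=0$ its base is exactly the golden ratio, and a serial method attains it (Theorem 1).
- With all earlier features as inputs, the cascade is stretched exponential. We find the exact constant in the exponent for every $\tau<1$ (Theorem 2).
- A shared lottery, or access to the earlier decisions as well as the features, removes the cascade (Theorem 3).

The lower bounds apply to every surrogate, optimizer and hypothesis class with the stated inputs.

## 2 Preliminaries

### 2.1 Structural Causal Model

We use a Markovian structural causal model with finite-valued variables: a protected attribute $S$, features $\mathbf X$, and binary decisions $Y_1,\dots,Y_l$, in a fixed topological order. The attribute $S$ comes first and is uniform on $\{s^-,s^+\}$. Historically $Y_k=f_k(\mathsf{PA}_k)$, where $f_k$ is deterministic and $\mathsf{PA}_k\subseteq\{S\}\cup\mathbf X$. We call $f_k(\mathsf{PA}_k)$ the *label*. Features may depend on earlier decisions. The historical distribution is $P$, and we use "mass" for probability.

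### 2.2 Fair Classification

A classifier $h_k$ replaces the mechanism of $Y_k$ by a rule that may use private coins. It has *parent inputs* if it reads $S$ and $\mathsf{PA}_k$. It has *all-feature inputs* if it reads $S$ and every feature preceding $Y_k$. As in [1], earlier decisions are not inputs.

Let $P^*$ be the distribution after all classifiers are deployed. Eqs. (3) and (4) of [1] become

$$R(h_k)=P^*\big(Y_k\ne f_k(\mathsf{PA}_k)\big),\qquad T(h_k)=P^*(Y_k=1\mid s^+)-P^*(Y_k=1\mid s^-).$$

A system $(h_1,\dots,h_l)$ is *fair* if $|T(h_k)|\le\tau_k$ for all $k$. Its *average error* is $\frac1l\sum_kR(h_k)$. Without constraints, the optimal error is zero.

## 3 Bounding the Price of Fairness for Multiple Decisions

### 3.1 Problem Formulation

Fix $\tau\in[0,1)$ and put

$$a=\frac{1+\tau}2,\qquad \theta=\frac{1-a}{a}=\frac{1-\tau}{1+\tau},\qquad g(x)=\frac{x+\sqrt{x^2+4}}2 .$$

**Definition 1.** *An $\varepsilon$-instance is a model as above with thresholds $\tau_k\in[\tau,1]$, in which the historical total effect of $S$ on each $Y_k$ has absolute value at most $\tau_k+\varepsilon$.*

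From now on we recode decisions and labels by exchanging $0$ and $1$ in group $s^-$. Errors are unchanged, and $T(h_k)=2P^*(Y_k=1)-1$. Put $a_k=(1+\tau_k)/2$. Fairness now says that **each value of $Y_k$ has mass at most $a_k$**. Historically, each value has mass at most $a_k+\varepsilon/2$.

A decision that differs from its label is a *flip*. An individual who has received a flip is *disturbed*. Let $\Delta$ be the probability of ever being disturbed, so that $R(h_k)\le\Delta$ for all $k$.

### 3.2 Bounds for Parent Inputs

We start with a toy model for $\tau=0$. There are two equally common types of individual, and they take turns receiving label $1$. Disturbed individuals always receive label $1$. Let $x_k$ be the disturbed mass in the type that would otherwise receive label $0$ at step $k$. Fairness forces $h_k$ to flip mass $x_k$, and nearly all these flips hit undisturbed members of the other type. To first order, $x_{k+1}=x_k+x_{k-1}$. The next theorem shows that no model is worse at the exponential scale.

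**Theorem 1.** *Let the classifiers have parent inputs.*

*(a) Every $\varepsilon$-instance has a fair system with $\Delta\le\varepsilon\sum_{i=0}^{l-1}g\big(\frac1{1+\tau}\big)^i$. It is serial: each classifier has minimum error among fair classifiers, given the earlier ones.*

*(b) Let $1<\rho<g(\theta)$. There is $\gamma>0$ such that, for all large $l$, some $\rho^{-l}$-instance forces average error at least $\gamma$ on every fair system. All its thresholds equal $\tau$, and only $Y_1$ is historically unfair.*

*(c) Let $0<\tau\le1/125$ and let all thresholds equal $\tau$. There is a model with historical total effects $5\tau,0,\dots,0$ in which every fair system has error at least $1/200$ on every second decision after the first $O(\log(1/\tau))$.*

*Proof Sketch.* Part (b) makes the toy model rigorous. For (a), one correction acts on the conditional probability of being disturbed like a shear in $L^2$, and $g$ is the norm of a shear. Full proofs of all theorems are in the supplementary material. □

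At $\tau=0$ both bases equal $g(1)=\varphi$. At the default threshold $\tau=0.05$ of [1], both lie between $1.54$ and $1.59$. Part (c) shows that the cascade does not require decisions that sit exactly at their thresholds.

Parts (a) and (b) give a worst-case answer to the question of [1]. For exact fairness with parent inputs, joint training has the same exponential rate as serial training. They also limit the penalty approach.

**Corollary 1.** *In the instances of Theorem 1(b), no minimizer of $\sum_kR(h_k)+\Lambda\sum_k(|T(h_k)|-\tau)_+$ over parent-input systems is fair unless $\Lambda\ge\gamma l\rho^{l}$.*

Indeed, the historical rules have objective $\Lambda\rho^{-l}$, and every fair system has objective at least $\gamma l$.

### 3.3 Bounds for All-Feature Inputs

A classifier that reads all features can often recognize disturbed individuals. It can also reuse the randomness of the features to aim its flips at the same people each time. This slows the cascade but does not stop it.

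**Theorem 2.** *Let the classifiers have all-feature inputs, and let $\varepsilon=e^{-c\sqrt l}$.*

*(a) If $c>\sqrt\theta$ and $l\ge l_0(c,\tau)$, every $\varepsilon$-instance has a fair system with $\Delta\le7l^{-1/3}$.*

*(b) If $0<c<\sqrt\theta$ and $\eta>0$, there is $\gamma>0$ such that for all large $l$:*

1. *some $\varepsilon$-instance with thresholds in $[\tau,\tau+\eta]$ forces average error at least $\gamma$ on every fair system;*
2. *some $\varepsilon$-instance with all thresholds equal to $\tau$ forces average error at least $\gamma/\ln l$ on every fair system.*

*Proof Sketch.* For (b), individuals live in large cells whose members look identical. Undisturbed members leave at rate about $\theta/l$ per decision, and disturbed members stay. Disturbance thus creates a surplus, and the surplus forces more disturbance, at a combined growth rate of about $\sqrt{\theta/l}$. For (a), we reserve a small set of histories to absorb corrections. Outside it, only large cells can sustain a fast cascade. Its speed is governed by the mass those cells lose, which is at most about $1-a$. □

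In the instances of (b), the classifiers read every feature that is not a descendant of their decision. These are the largest input sets that [1] permits.

### 3.4 Removing the Cascade

**Theorem 3.** *Let $\varepsilon\le1$. Every $\varepsilon$-instance has a fair system with $\Delta\le\varepsilon$ in each of these cases:*

1. *the classifiers have parent inputs and also read one common, independent Bernoulli$(\varepsilon)$ bit per individual;*
2. *the classifiers read $S$, all earlier features and all earlier decisions.*

The bit predicts nothing. Yet in the instances of Theorems 1(b) and 2(b)(1), it lowers the optimal average error from a constant to at most $\varepsilon$.

## 4 Conclusions and Future Work

A nearly fair system of decisions can be far from every fair one. For exact fairness with parent inputs, the critical historical violation is $(\varphi+o(1))^{-l}$. With all-feature inputs it is $e^{-(1+o(1))\sqrt{\theta l}}$. Better training cannot move these limits, but sharing a lottery or the decision history removes them.

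Our results concern known models and do not address estimation. The exact base in Theorem 1 for $\tau>0$ remains open. So does the question of whether the factor $\ln l$ in Theorem 2(b)(2) is needed.

## Broader Impact

These are worst-case results, and they measure error against historical rules that may themselves be unjust. They suggest that institutions correcting linked decisions should coordinate. A shared lottery concentrates the corrections on few people, which needs its own ethical assessment.

---

# Supplementary Material

We run the historical and deployed systems on the same exogenous variables. An individual's two trajectories then agree until the first flip.

**Lemma 1.**

1. *For $x\ge0$, the matrix $\begin{pmatrix}1&x\\0&1\end{pmatrix}$ has operator norm $g(x)\le e^{x/2}$.*
2. *Suppose $t_1\le\dots\le t_n\le t_1+H$ and $0\le x_k\le G+\sum_{j<k}(t_k-t_j)x_j$ for $1\le k\le n$. Then every $x_k\le Ge^{\sqrt{nH}}$.*
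3. *Suppose $h_k$ is specified outside a set of inputs, and there each output has mass at most $a_k$. Then a suitably biased coin on that set makes $h_k$ fair.*

*Proof.* For Part 1, the singular values have product $1$ and sum of squares $2+x^2$, so they differ by $x$. The larger is $g(x)=e^{\operatorname{arsinh}(x/2)}$.

For Part 2, the case $H=0$ is trivial. Otherwise let $E_k$ be the assumed upper bound on $x_k$, and let $D_k=\sum_{j<k}x_j$. Then

$$D_{k+1}\le D_k+E_k,\qquad E_{k+1}=E_k+(t_{k+1}-t_k)D_{k+1}.$$

Put $\lambda=\sqrt{H/n}$. By two applications of Part 1, step $k$ multiplies the Euclidean norm of $(E_k,\lambda D_k)$ by at most $\exp\big(\frac\lambda2+\frac{t_{k+1}-t_k}{2\lambda}\big)$. The initial norm is $G$, and the exponents sum to at most $\sqrt{nH}$.

For Part 3, let $q_0,q_1\le a_k$ be the two masses. The coin can give output $1$ any mass in $[q_1,1-q_0]$, and this interval meets $[1-a_k,a_k]$. □

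## A Proof of Theorem 1

### A.1 Part (a)

Suppose $h_1,\dots,h_{k-1}$ are deployed. If both labels have mass at most $a_k$, let $h_k$ follow the label. Otherwise exactly one label $i$ has mass $q>a_k$, and $h_k$ flips that label with probability $r=(q-a_k)/q$. This is fair. Its error is $q-a_k$, which no fair classifier can improve.

Let $W_k$ be the probability of being disturbed after $k$ decisions, conditional on the exogenous variables. Consider a step with flips. Let $\xi$ indicate that the historical label is $i$, and let $p=\mathbb E\xi\le a_k+\varepsilon/2$. Put $x=\|W_{k-1}\xi\|_2$ and $y=\|W_{k-1}(1-\xi)\|_2$.

An individual with deployed label $i$ and $\xi=0$ must be disturbed. Hence

$$q\le p+\mathbb E[W_{k-1}(1-\xi)]\le a_k+\frac\varepsilon2+y\sqrt{1-p}.$$

Since $q\ge a\ge1/2$ and $\sqrt{p(1-p)}\le1/2$, we get $r\sqrt p\le\varepsilon+y/(1+\tau)$.

A first flip requires $\xi=1$, so $W_k\le W_{k-1}+r\xi$. By Lemma 1, Part 1,

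$$\|W_k\|_2\le\sqrt{(x+r\sqrt p)^2+y^2}\le g\Big(\frac1{1+\tau}\Big)\|W_{k-1}\|_2+\varepsilon .$$

The resulting bound on $\|W_k\|_2$ also holds at steps without flips. Finally, $W_0=0$ and $\Delta=\mathbb EW_l\le\|W_l\|_2$. □

### A.2 Parts (b) and (c)

Put $b=1-a$ and $\varepsilon=\rho^{-l}$. A type feature, independent of $S$, takes the values $0,1,*$ with probabilities $b,b,\tau$. Record features satisfy $C_1=0$ and $C_{k+1}=C_k\vee[Y_k\ne X_k]$.

The label of $Y_k$ is a binary feature $X_k$, and $h_k$ reads $(S,X_k)$. Set $X_k=0$ exactly when the type is $k\bmod2$ and $C_k=0$, with one exception: type $1$ receives $X_1=1$ with probability $\varepsilon/(2b)$. Historically, label $1$ has mass $a+\varepsilon/2$ at step $1$ and mass $a$ afterwards.

Fix a fair system. Let $x_k$ be the mass of individuals of type $k\bmod2$ who are disturbed before step $k$. Then $x_1=0$ and $x_{k+2}\ge x_k$. For $k\ge2$, label $1$ has deployed mass $a+x_k$, so $h_k$ flips at least $x_k$ of it. Likewise, $h_1$ flips at least $\varepsilon/2$.

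Choose $\eta>0$ so small that $\theta'=(b-2\eta)/(a+2\eta)$ satisfies $\lambda:=g(\theta')>\rho$. Take $l$ large enough that $\varepsilon\le4\eta$.

Suppose $x_k,x_{k+1}\le\eta$. Within either group, label $1$ has mass at most $a/2+\eta$ at step $k$. This includes undisturbed individuals of type $(k+1)\bmod 2$ of mass at least $b/2-\eta$. Everyone in a group with label $1$ presents the same input, so at least a $\theta'$ fraction of their flips hit these undisturbed individuals. Thus, while the terms remain at most $\eta$,

$$x_2\ge\theta'\varepsilon/2,\qquad x_{k+1}\ge x_{k-1}+\theta'x_k\quad(k\ge2).$$

Since $\lambda=\theta'+1/\lambda$, the quantity $x_k+x_{k-1}/\lambda$ grows by a factor of at least $\lambda$ per step.

Choose $\alpha<1$ with $\lambda^\alpha>\rho$. For large $l$, some $k\le\alpha l$ must have $x_k>\eta$. Decisions $k,k+2,\dots$ then all have error above $\eta$. This proves (b) with $\gamma=\eta(1-\alpha)/2$.

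For (c), use the same construction with $a=b=1/2$, no type $*$, and $\varepsilon=5\tau$, but impose the threshold $\tau$. Take $\eta=1/100$, so that $\theta'=12/13$ and $\varepsilon\le4\eta$. Now $h_1$ flips at least $2\tau$, and $h_k$ flips at least $y_k=x_k-\tau/2$. While the $x_k$ remain at most $\eta$, the same argument gives

$$y_{k+1}\ge y_{k-1}+\theta'y_k,\qquad y_2+y_1/\lambda\ge 11\tau/13 .$$

Hence $x_k>1/100$ for some $k=O(\log(1/\tau))$. From then on, every second error exceeds $1/100-\tau/2>1/200$. □

## B Proof of Theorem 2(a)

The possible inputs of $h_k$ form level $k$ of a forest, ordered by extension. Write $v\prec w$ if $v$ is a proper ancestor of $w$. Each node has a label and a historical mass $P(v)$. A *class* is the set of nodes with a given level and label, so there are $2l$ classes.

Put $\mu=l^{-4/3}$ and $\beta=l^{-2/5}$. A node is *tiny* if $P(v)<\mu$, *light* if $\mu\le P(v)<\beta$, and *heavy* otherwise.

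### B.1 Reserving a Set of Histories

We build a set $L$ of nodes, always adding a node together with its descendants. The *cost* of $L$ is the historical probability of entering it. Call a class $A$ *open* if $P(A\cap L)<\mu$.

Start with all nodes of mass zero. For each class in turn, add its tiny nodes one at a time until it is no longer open or none remain. This costs at most $2\mu$ per class. Afterwards,

$$\text{if $A$ is open, then $A\setminus L$ has no tiny node.}\tag{1}$$

For $v\notin L$, let $n(v)$ count the open classes $A$ such that $A\setminus L$ contains $v$ or a descendant of $v$. While some $v\notin L$ has $P(v)\le\mu n(v)$, add it to $L$ and update the counts. By (1), this closes $n(v)$ classes, at a cost of at most $\mu$ each. The final set has cost at most $6l\mu$, still satisfies (1), and has

$$n(v)<P(v)/\mu\qquad\text{for all }v\notin L.\tag{2}$$

### B.2 Defining the Classifiers

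We proceed level by level. Let $\Phi$ be the total mass of flips made outside $L$ so far. We maintain

$$\varepsilon+\Phi<\mu/2,\tag{3}$$

which holds initially for large $l$.

Let $Q(w)$ be the deployed mass of a node $w$ at the current level $k$. Let $z(v)$ be the mass of individuals whose first flip occurs at $v$, and let $K(\cdot\mid v)$ be their deployed distribution at level $k$. Their historical distribution at that level is $P(\cdot\mid v)$, because the coins are independent of the exogenous variables. Both distributions are supported on descendants of $v$. For $w\notin L$, therefore,

$$Q(w)-P(w)=\sum_{v\prec w}z(v)\Big(K(w\mid v)-\frac{P(w)}{P(v)}\Big).\tag{4}$$

All these ancestors lie outside $L$. Hence $|Q(w)-P(w)|\le\Phi$ and $\sum_{w\notin L}(Q(w)-P(w))_+\le\Phi$, where the sum is over level $k$.

If both classes at level $k$ have $Q(A\setminus L)\le a_k$, follow the labels outside $L$. Otherwise exactly one class $A$ has an overflow $d=Q(A\setminus L)-a_k>0$, and

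$$d\le\frac\varepsilon2-P(A\cap L)+\sum_{w\in A\setminus L}\big(Q(w)-P(w)\big).\tag{5}$$

By (3) and (5), $A$ is open and $d<\mu/2$. By (1), every $w\in A\setminus L$ has $Q(w)\ge\mu/2>d$. We flip mass exactly $d$ within $A\setminus L$, in one of two ways.

**Heavy rounds.** If all nodes of $A\setminus L$ are heavy, flip them at a common rate and set $F_k=d$. The rate is at most $F_k/a$, so $z(v)\le F_kP(v)/a$ at these nodes. In all other rounds set $F_k=0$.

**Light rounds.** Otherwise flip only at light nodes. Put $G_k=\varepsilon+\sum_{j<k}F_j$. Ancestors of heavy nodes are heavy, so by (4) the heavy nodes contribute at most $\sum_{j<k}F_j$ to (5). We can therefore split $d$ into masses $x(w)$, flipped at the light nodes of $A\setminus L$, with

$$0\le x(w)\le G_k+(Q(w)-P(w))_+ .\tag{6}$$

In every case, each output now has mass at most $a_k$ outside $L$. Lemma 1, Part 3 completes $h_k$ to a fair classifier. It remains to show that (3) is preserved. The estimates below apply to all rounds up to and including the current one.

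### B.3 Bounding the Heavy Rounds

Let $m_k$ be the historical mass of the heavy nodes at level $k$. It is nonincreasing in $k$. In a heavy round,

$$m_k\ge P(A\setminus L)\ge a-\mu.$$

The forest of heavy nodes has at most $1/\beta$ leaves. Cut the sequence of levels after each level at which some node has at least two heavy children. This gives at most $1/\beta$ *epochs*.

Let $j<k$ be heavy rounds in one epoch. Distinct heavy nodes $w$ at level $k$ have distinct heavy ancestors $v_w$ at level $j$. Using $K\le1$ in (4), round $j$ contributes to (5) at most

$$\sum_{w\text{ heavy}}\frac{F_jP(v_w)}a\Big(1-\frac{P(w)}{P(v_w)}\Big)\le\frac{m_j-m_k}{a}F_j .$$

A round $j$ from an earlier epoch contributes at most $F_j$. If $G$ is the value of $G_k$ at the start of the epoch, it follows that

$$F_k\le G+\sum_{j<k\text{ in the epoch}}\frac{m_j-m_k}{a}F_j .$$

Suppose the epoch has $n$ heavy rounds, across which $m_k/a$ falls by $H$. By Lemma 1, Part 2, the epoch multiplies $G$ by at most $(l+1)e^{\sqrt{nH}}$.

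Over all epochs, the values of $n$ sum to at most $l$, and those of $H$ to at most $(1-a+\mu)/a\le\theta+2\mu$. By the Cauchy–Schwarz inequality,

$$\varepsilon+\sum_jF_j\le\bar G:=\varepsilon\,(l+1)^{1/\beta}\exp\sqrt{(\theta+2\mu)l}.\tag{7}$$

### B.4 Bounding the Light Rounds

Take a light node $w\notin L$ with $x(w)>0$. List the light nodes with positive flip mass on its path as $w_1\prec\dots\prec w_n=w$. They belong to distinct open classes, so (2) gives $n\le n(w_1)<\beta/\mu$.

Put $t_i=\ln(1/P(w_i))$, so that $1-P(w_i)/P(w_j)\le t_i-t_j$ for $j<i$. Heavy ancestors contribute at most $\bar G$ to (4). Hence (6) gives

$$x(w_i)\le2\bar G+\sum_{j<i}(t_i-t_j)\,x(w_j).$$

By Lemma 1, Part 2, $x(w)\le2\bar G\exp\sqrt{(\beta/\mu)\ln(1/\mu)}$.

There are at most $l/\mu$ light nodes. Since $1/\beta=l^{2/5}$ and $\beta/\mu=l^{14/15}$, we obtain

$$\varepsilon+\Phi\le\bar G\Big(1+\frac{2l}\mu\exp\sqrt{\tfrac\beta\mu\ln\tfrac1\mu}\Big)=\exp\big((\sqrt\theta-c+o(1))\sqrt l\big).$$

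The bound does not depend on the instance, and it is below $\mu/2$ for large $l$. Thus (3) is preserved.

Finally, a first flip occurs either outside $L$ or on a historical path that enters $L$. Therefore $\Delta\le\Phi+6l\mu\le7l^{-1/3}$. □

## C Proof of Theorem 2(b)

### C.1 Constructing the Instances

Choose $0<H<\theta$ and an integer $B\ge3$ with $(1-2/B)^{3/2}\sqrt H>c$. Choose $\omega>0$ so small that

$$2\omega\le\eta,\qquad(3B+1)\omega\le a,\qquad a+2\omega+aH<1 .$$

We use $m=\lfloor l/B\rfloor$ blocks of $B$ decisions, indexed by $t=0,\dots,m-1$. Leftover decisions repeat the last label and threshold. Put

$$r=\lceil2\log_2l\rceil,\quad\zeta=\omega2^{-r},\quad n_t=\Big\lfloor\frac{a(e^{Ht/m}-1)}\zeta\Big\rfloor,\quad\lambda_t=\frac a{a+\zeta n_t}.$$

Write $n_t=2^rJ_t+\sum_{i=0}^{r-1}2^ib_{t,i}$, with $J_t$ an integer and $b_{t,i}\in\{0,1\}$.

Block $t$ is preceded by one feature $V_t$, whose value is a *cell* or an absorbing state $\dagger$. Each cell has a weight and becomes permanently *active* at some block. We will arrange that an active cell of weight $w$ has historical mass $\lambda_tw$ in block $t$. The label is $1$ on active cells that are not *muted*, and $0$ elsewhere.

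Both instances have *spare* cells $j=1,\dots,J_{m-1}$ of weight $\omega$. Spare cell $j$ is active when $J_t\ge j$. All other cells are active from the start.

**Instance 1.** There is also a *core* cell of weight $a+\omega$, and nothing is muted. Label $1$ has mass $\lambda_t(a+\omega+\omega J_t)\in[a,a+\omega]$. Set $a_k$ equal to this mass, so that $\tau_k\in[\tau,\tau+\eta]$.

**Instance 2.** There are cells $(i,d,u)$ of weight $\omega/r+d2^i\zeta$, for $0\le i<r$, $d\in\{0,1\}$ and $1\le u\le B$. At the $u$-th decision of block $t$, mute the cells $(i,1-b_{t,i},u)$ for all $i$. The unmuted cells of this kind have total weight

$$w_0+\zeta\sum_i2^ib_{t,i},\qquad\text{where } w_0=(B-1)(3\omega-\zeta)+\omega .$$

Add a core cell of weight $a-w_0\ge\omega$. Label $1$ then has mass $\lambda_t(a+\zeta n_t)=a$. Set $a_k=a$.

In both instances, each cell is muted at most once per block.

**Initial distribution.** Let $V_0$ be independent of $S$. Give each cell the mass prescribed for the block in which it becomes active, and give the core an extra $\varepsilon/2$. The spare cells need mass at most

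$$\sum_{j=1}^{J_{m-1}}\frac{a\omega}{a+j\omega}\le a\ln\Big(1+\frac{\omega J_{m-1}}a\Big)\le aH .$$

The other cells need at most $a+2\omega+\varepsilon/2$. For large $l$ the total is below $1$, and the remainder starts in $\dagger$.

**Transitions.** After block $t$, each undisturbed member of an active cell moves to $\dagger$ with probability $1-\lambda_{t+1}/\lambda_t$. For the core at $t=0$, raise this probability so that the extra $\varepsilon/2$ is also removed historically. Everyone else stays. Being disturbed is a function of earlier variables, so this is a valid mechanism, with all earlier decisions among its parents.

This gives an $\varepsilon$-instance in which only block $0$ is historically unfair. Since $\lambda_t=e^{-Ht/m}(1+O(l^{-2}))$, the smallest and largest exit probabilities $q_-,q_+$ are both $(1+o(1))H/m$. Every active cell has historical mass at least $\sigma$, where $\sigma=\omega e^{-H}$ in Instance 1 and $\sigma=\omega e^{-H}/r$ in Instance 2. It suffices to show that the average error is $\Omega(\sigma)$.

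### C.2 Bounding the Error

Fix a fair system. For each cell and group, define the *surplus* as deployed mass minus historical mass. Define the *deficit* as historical mass minus undisturbed mass. Their sum is the disturbed mass.

Both start at zero. A first flip increases the deficit and leaves the surplus unchanged. An exit with probability $q$ transfers a $q$ fraction of the deficit to the surplus. Hence both are always nonnegative.

Let $E_t$ and $M_t$ be the total surplus and deficit of the active cells at the start of block $t$. Then $D_t=E_t+M_t$ is nondecreasing, and

$$E_{t+1}\ge E_t+q_-M_t .\tag{8}$$

Label $1$ has historical mass at least $a_k$. So each decision must flip, in active cells, at least the surplus of the unmuted active cells. The flips in active cells during block $t$ therefore total at least $(B-1)E_t$.

Suppose $D_{t+1}\le\sigma/(2B)$. Members of one active cell and group have identical feature histories, and their deployed mass is at least $\sigma/2$. Throughout block $t$, at most a $1/B$ fraction of them are disturbed. First flips thus have mass at least $(1-1/B)(B-1)E_t\ge(B-2)E_t$, and

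$$M_{t+1}\ge(1-q_+)\big(M_t+(B-2)E_t\big).\tag{9}$$

Put $\kappa=\sqrt{q_-/(B-2)}$ and $\Psi_t=E_t+\kappa M_t\le1$. Combining (8) and (9),

$$\Psi_{t+1}\ge(1-q_+)\Big(1+\sqrt{(B-2)q_-}\Big)\Psi_t .$$

The first decision flips mass at least $\varepsilon/2$ in active cells, so $\Psi_1\ge\kappa\varepsilon/4$ for large $l$.

Let $t_0=\lfloor(1-2/B)m\rfloor$. If $D_{t_0}\le\sigma/(2B)$, then iterating gives

$$\ln\Psi_{t_0}\ge\big((1-2/B)^{3/2}\sqrt H-c-o(1)\big)\sqrt l>0,$$

which is impossible. Hence $D_{t_0}>\sigma/(2B)$.

For $t\ge t_0$ we have $M_t\ge D_{t_0}-E_t$, so (8) yields $E_t\ge\big(1-(1-q_-)^{t-t_0}\big)D_{t_0}$. In particular, for $t\ge(1-1/B)m$,

$$E_t\ge\big(1-e^{-H/B}-o(1)\big)\frac\sigma{2B}.$$

There are $\Omega(l)$ such blocks, and each has total error at least $(B-1)E_t$. The average error is therefore $\Omega(\sigma)$, with a constant depending only on $c,\tau,\eta$. □

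## D Proof of Theorem 3

For Case 1, let every classifier follow the label when the lottery bit is $0$. These individuals keep their historical trajectories. Among them, each output has mass at most $(1-\varepsilon)(a_k+\varepsilon/2)\le a_k$, because $a_k\ge1/2$. Lemma 1, Part 3 makes each classifier fair by randomizing on the remaining individuals, whose mass is $\varepsilon$.

For Case 2, take the system just built. Replace each classifier by the conditional distribution of $Y_k$ given $S$ and all earlier features and decisions, as in Kuhn's theorem [13]. The feature mechanisms do not depend on the lottery. By the chain rule, the joint distribution of $S$, the features and the decisions is unchanged, and so are fairness and $\Delta$. □
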